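# A SHORT CONVERGENCE PROOF FOR GRADIENT REGULARIZATION WITH CENTRAL DIFFERENCES AND MOMENTUM LOOKAHEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Central-difference Momentum Lookahead Regularization (CMLR) is a multi-step optimizer for the penalized objective $F=\mathcal L+\lambda\|\nabla\mathcal L\|$. Its main theorem states that $\liminf_s\mathbb E\|\nabla F(\hat y_s)\|^2=\mathcal O(\lambda)$ for smooth non-convex losses. The existing proof follows three weight sequences, together with the mean and variance of a momentum variable. We replace it with two estimates for the unpenalized loss over one Lookahead round. For the recursion treated in the original proof, this gives the stronger bound $4L_1^2\lambda^2$, where $L_1$ is the smoothness constant. Neither a Lipschitz Hessian nor square-summable step sizes are needed. The original pseudocode differs from that recursion: it uses the average of two probes of radius $\rho$ as its base gradient. The same proof covers this version and gives $\mathcal O(\lambda^2+\rho^4)$. A one-dimensional example shows that the $\rho^4$ term, which the original statement omits, cannot be removed.

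## 1 INTRODUCTION

Penalizing the gradient norm is a common way to steer training towards flat regions of the loss, and it is closely related to Sharpness-Aware Minimization (SAM) (Foret et al., 2020; Zhao et al., 2022). CMLR approximates the gradient of the penalty by a central difference, chooses the probing direction by momentum, and places the resulting steps inside Lookahead (Zhang et al., 2019). It was introduced by Anonymous (n.d.), which we call *the source*. The source's main result, Theorem 4.1, is convergence to an $\mathcal O(\lambda)$ neighborhood of stationarity.

The proof of that result is long. It occupies Equations 18–68 of the source and introduces twelve numbered constants. It needs a special descent lemma because $F$ is not smooth. It then compares gradients at the fast and interpolated weights, and solves two recursions for the momentum.

Two observations remove these steps. First, the central-difference term has norm at most $\lambda L_1$ *whatever the probing direction*, and so does $\nabla F-\nabla\mathcal L$. We can therefore ignore the momentum and work with the smooth function $\mathcal L$. Second, a limit inferior can be bounded along a subsequence, so descent is needed only at the slow weights.

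The contributions of this paper are as follows:

- We give one short proof of the source's convergence theorems for CMLR and for its momentum-free version CLR (Theorems 4.1 and B.6 there). It uses only Taylor's formula and the triangle and Cauchy–Schwarz inequalities.
- For the recursion analyzed in the source, we improve $\mathcal O(\lambda)$ to $4L_1^2\lambda^2$ under weaker assumptions.
- The source's pseudocode departs from its analysis in two ways: it averages the probes, and it reuses one mini-batch throughout a round. Our proof covers the first with an extra $\rho^4$ term and the second when the mini-batch losses are smooth. Counterexamples show that neither qualification can simply be dropped.

## 2 BACKGROUND AND RELATED WORK

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be twice differentiable, let $\|\cdot\|$ be the Euclidean norm, and put $F=\mathcal L+\lambda\|\nabla\mathcal L\|$ with $\lambda>0$. We write

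$$\nabla F(w)=\nabla\mathcal L(w)+\lambda\nabla^2\mathcal L(w)\,u(w),\qquad \|u(w)\|\le1. \tag{1}$$

Away from critical points of $\mathcal L$, the true gradient has $u=\nabla\mathcal L/\|\nabla\mathcal L\|$. Our upper bounds hold for every measurable $u$ in the unit ball. They therefore cover any such choice at critical points, as well as the smoothed choice $u=\nabla\mathcal L/(\|\nabla\mathcal L\|+\varepsilon)$ in the source's appendix.

### 2.1 Convergence of Lookahead

Wang et al. (2020) proved non-convex convergence of Lookahead by viewing it as a method with two agents. Chavdarova et al. (2021) sharpened the rates, and Pushkin & Barba (2021) extended the analysis to nested loops. These results concern unbiased gradients. The source adapts the interpolated-sequence argument of this line of work to $F$, and its proof is the only earlier one for CMLR that we know.

We instead treat a whole round as one inexact gradient step. This idea is classical for incremental methods (Bertsekas & Tsitsiklis, 2000). It is also standard in federated optimization, where it is paired with a separate lemma on the inner drift (Karimireddy et al., 2020). Here the drift takes one line, by the familiar device of bounding a maximum in terms of itself.

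### 2.2 Biased Gradients and Error Floors

Single-loop SGD with bias at most $b$ reaches squared gradient norm $\mathcal O(b^2)$ (Ajalloeian & Stich, 2020). Our Lemma A.4 is a two-loop form of this principle, proved from scratch. Si & Yun (2023) showed that SAM with a constant radius has an unavoidable error floor, and they analyzed independent and shared mini-batches separately. Our first counterexample uses a sinusoid tuned to the radius, as one of theirs does. We claim no novelty for these general ideas. The point of this paper is that they suffice for CMLR once $F$ is replaced by $\mathcal L$.

## 3 METHODOLOGY

### 3.1 Central-Difference Directions

Fix $\rho>0$. Given a point $y$ and a direction $\hat v$ with $\|\hat v\|\le1$, let $g$ and $g^\pm$ be stochastic gradients at $y$ and $y\pm\rho\hat v$. The source contains two update directions:

$$\text{anchored:}\qquad d=g+\frac{\lambda}{2\rho}(g^+-g^-), \tag{2}$$

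$$\text{averaged:}\qquad d=\frac{g^++g^-}{2}+\frac{\lambda}{2\rho}(g^+-g^-). \tag{3}$$

Its convergence proofs, for both CLR and CMLR, analyze (2). This can be read from their bias and variance formulas (Equations 28, 31 and 47 there), in which the base gradient is evaluated at $y$. Its Algorithm 1 uses (3). We treat both directions together.

### 3.2 Momentum Lookahead Iteration

Fix $w_0\in\mathbb R^d$, an integer $K\ge1$, a slow step $\alpha\in(0,1]$, and deterministic step sizes $\eta_{t,k}>0$. As in the source's analysis, the base optimizer is SGD. Round $t$ is

$$w_{t,0}=w_t,\qquad w_{t,k+1}=w_{t,k}-\eta_{t,k}d_{t,k}\quad(0\le k<K),\qquad w_{t+1}=w_t+\alpha(w_{t,K}-w_t), \tag{4}$$

where $d_{t,k}$ is computed at $y=w_{t,k}$ with a direction $\hat v_{t,k}$.

CLR obtains $\hat v_{t,k}$ by normalizing the current stochastic gradient. CMLR starts from a stochastic gradient $v_{t,0}$ at $w_t$ and, with $\beta_k\in(0,1]$, sets

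$$\hat v_{t,k}=\frac{v_{t,k}}{\|v_{t,k}\|},\qquad v_{t,k+1}=\beta_k\hat v_{t,k}+\frac{1-\beta_k}{2}\left(\frac{g^+}{\|g^+\|}+\frac{g^-}{\|g^-\|}\right). \tag{5}$$

Our convergence proof uses only $\|\hat v_{t,k}\|\le1$. It is unaffected by adding $\varepsilon$ to the denominators.

For $s=tK+k$ with $0\le k<K$, put $\eta_s=\eta_{t,k}$. The interpolated weights are $\hat y_s=\alpha w_{t,k}+(1-\alpha)w_t$. In particular, $\hat y_{tK}=w_t$.

## 4 CONVERGENCE ANALYSIS

We state the theorem here and give the precise assumptions and the complete proof in Appendix A. In brief, the loss is $L_1$-smooth and bounded below (Assumption A.1), and the gradient noise is centered with variance at most $\sigma^2$ (Assumption A.2). Only part (ii) needs an $L_2$-Lipschitz Hessian (Assumption A.3).

**Theorem 4.1** (Convergence of CMLR and CLR). *Let Assumptions A.1 and A.2 hold, and suppose that $\eta_s\to0$ and $\sum_s\eta_s=\infty$. Let the probing directions be any random vectors of norm at most one.*

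*(i) With the anchored direction (2), for every $\rho>0$,*

$$\liminf_{s\to\infty}\mathbb E\|\nabla F(\hat y_s)\|^2\le4L_1^2\lambda^2. \tag{6}$$

*(ii) With the averaged direction (3), if Assumption A.3 also holds,*

$$\liminf_{s\to\infty}\mathbb E\|\nabla F(\hat y_s)\|^2\le\left(2L_1\lambda+\tfrac12L_2\rho^2\right)^2. \tag{7}$$

Part (i) gives the source's Theorems 4.1 and B.6 for the recursion that their proofs treat. Indeed, the source's condition $\sum_s\eta_s^2<\infty$ implies $\eta_s\to0$, and $\lambda^2=\mathcal O(\lambda)$ as $\lambda\to0$. The bound does not depend on $K$, $\alpha$, $\beta_k$, $\rho$, $\sigma$ or $\varepsilon$.

In part (ii), the bound is at most $(2L_1+L_2/2)^2\lambda$ whenever $\rho^4\le\lambda\le1$. This range contains every pair $(\rho,\lambda)$ reported in the source's experiments.

The source's proof also bounds a step-size-weighted average of $\mathbb E\|\nabla F(\hat y_s)\|^2$. Appendix C recovers that conclusion with the constants above. The source's variance estimate for the noisy quadratic model is a separate result and is not considered here.

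## 5 COUNTEREXAMPLES

Both examples concern the source's Algorithm 1 as printed, that is, (3)–(5), and use the true gradient of $F$. They are verified in Appendix B.

### 5.1 Averaging the Probes

**Proposition 5.1** (Error Floor at Fixed Radius). *Fix $\rho>0$ and let*

$$\mathcal L(w)=\frac{w^2}{2}+\frac{2\rho^2}{\pi^2}\sin\frac{\pi w}{2\rho},\qquad w\in\mathbb R.$$

*This loss is strongly convex, with $L_1=3/2$ and $L_2=\pi/(4\rho)$. With exact gradients, $w_0=0$, $\eta_s\le1$ and $0<\lambda\le\rho/8$, the iterates satisfy*

$$F'(\hat y_s)\ge\frac{\rho}{\pi}-\frac{9\lambda}{4}\qquad\text{for all }s.$$

Thus the $\mathcal O(\lambda)$ claim is false for the averaged direction when $\rho$ is fixed and $\lambda\to0$. Since $\rho/\pi=(4/\pi^2)L_2\rho^2$, the coefficient $1/2$ in (7) cannot be lowered below $4/\pi^2\approx0.405$.

### 5.2 Reusing a Mini-Batch

**Proposition 5.2** (Pointwise Unbiasedness Is Insufficient). *Let $\mathcal L(w)=w^2/2$, $w_0=1$ and $0<\rho=2\lambda\le1$. There is a stochastic gradient, unbiased and of variance at most $9$ at each fixed point, for which using one sample per round gives $F'(\hat y_s)=1+\lambda$ for all $s$.*

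Here $L_1$, $L_2$ and $\sigma$ stay fixed while $\lambda$ and $\rho$ may be arbitrarily small. A reused batch therefore requires some further hypothesis. Assumption A.2(b) supplies a standard one.

## 6 CONCLUSION

The convergence theorem for CMLR follows from two facts: the regularizing term is a uniformly small perturbation, and a Lookahead round is close to one gradient step. Using only these facts shortens the proof, improves the bound, and identifies the extra error caused by averaging the probes. Since the argument allows arbitrary probing directions, any advantage of the momentum rule must be sought in finer statements than this one.

## REFERENCES

Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. *arXiv:2008.00051*, 2020.

Anonymous. Towards robust gradient regularization with central-difference and momentum lookahead. Manuscript under double-blind review, n.d.

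Dimitri P. Bertsekas and John N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3):627–642, 2000.

Tatjana Chavdarova, Matteo Pagliardini, Sebastian U. Stich, François Fleuret, and Martin Jaggi. Taming GANs with Lookahead-Minmax. In *International Conference on Learning Representations*, 2021.

Pierre Foret, Ariel Kleiner, Hossein Mobahi, and Behnam Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *arXiv:2010.01412*, 2020.

Sai Praneeth Karimireddy, Satyen Kale, Mehryar Mohri, Sashank J. Reddi, Sebastian U. Stich, and Ananda Theertha Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *International Conference on Machine Learning*, 2020.

Denys Pushkin and Luis Barba. Multilayer Lookahead: a nested version of Lookahead. *arXiv:2110.14254*, 2021.

Dongkuk Si and Chulhee Yun. Practical sharpness-aware minimization cannot converge all the way to optima. In *Advances in Neural Information Processing Systems*, 2023.

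Jianyu Wang, Vinayak Tantia, Nicolas Ballas, and Michael Rabbat. Lookahead converges to stationary points of smooth non-convex functions. In *ICASSP*, pp. 8604–8608, 2020.

Michael Zhang, James Lucas, Jimmy Ba, and Geoffrey E. Hinton. Lookahead optimizer: k steps forward, 1 step back. In *Advances in Neural Information Processing Systems*, 2019.

Yang Zhao, Hao Zhang, and Xiuyuan Hu. Penalizing gradient norm for efficiently improving generalization in deep learning. In *International Conference on Machine Learning*, 2022.

## A DETAILED CONVERGENCE ANALYSIS

For a random vector $X$, write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. This norm satisfies the triangle and Cauchy–Schwarz inequalities.

### A.1 Assumptions

**Assumption A.1** (Smoothness). *The gradient $\nabla\mathcal L$ is $L_1$-Lipschitz, and $\mathcal L$ is bounded below.*

The source uses a lower bound on $F$ in its Equation 45. The two lower-bound conditions are equivalent (Appendix C).

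**Assumption A.2** (Gradient Noise). *One of the following holds.*

*(a) Each stochastic gradient in $d_{t,k}$ differs from the exact gradient at its query point by an error $\delta$ with $\mathbb E[\delta\mid w_t]=0$ and $\|\delta\|_{\rm rms}\le\sigma$.*

*(b) All gradients in round $t$ are values of $g(\cdot\,;\xi_t)$, where $\xi_t$ is independent of $w_t$. At each fixed $w$, the vector $g(w;\xi_t)$ has mean $\nabla\mathcal L(w)$ and variance at most $\sigma^2$. Each map $g(\cdot\,;\xi)$ is $L_1$-Lipschitz.*

Case (a) is the source's Assumption B.2 as its proof applies it, namely at the points actually queried (Equations 31 and 47 there). It holds, for example, when each sample is drawn afresh after its query point is chosen. The errors need not be independent of one another. Case (b) is an addition that covers a reused mini-batch.

**Assumption A.3** (Lipschitz Hessian). *The Hessian $\nabla^2\mathcal L$ is $L_2$-Lipschitz. In case (b), so is the Jacobian of each $g(\cdot\,;\xi)$.*

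### A.2 Proof of the Slow-Weight Lemma

**Lemma A.4** (Slow Weights under Bounded Bias). *Let Assumption A.1 hold, with $\eta_s\to0$ and $\sum_s\eta_s=\infty$. Suppose that, for constants $b,\nu\ge0$, the directions in (4) satisfy*

$$\begin{gathered}d_{t,k}=\nabla\mathcal L(w_t)+z_{t,k}+r_{t,k},\\ \mathbb E[z_{t,k}\mid w_t]=0,\qquad\|z_{t,k}\|_{\rm rms}\le\nu,\qquad\|r_{t,k}\|_{\rm rms}\le b+L_1\|w_{t,k}-w_t\|_{\rm rms}.\end{gathered} \tag{8}$$

*Then $\liminf_t\|\nabla\mathcal L(w_t)\|_{\rm rms}\le b$.*

*Proof.* Since $\nabla\mathcal L$ grows at most linearly, (8) and induction show that all iterates are square-integrable. Since $\mathcal L$ grows at most quadratically, every expectation below is finite. Put

$$h_t=\sum_{k<K}\eta_{t,k},\qquad G_t=\|\nabla\mathcal L(w_t)\|_{\rm rms},\qquad\Delta_t=\max_{0\le k\le K}\|w_{t,k}-w_t\|_{\rm rms}.$$

Then $h_t\to0$ and $\sum_th_t=\infty$. The triangle inequality applied to $w_{t,k}-w_t=-\sum_{j<k}\eta_{t,j}d_{t,j}$ gives

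$$\Delta_t\le h_t\,(G_t+\nu+b+L_1\Delta_t). \tag{9}$$

Now use Taylor's bound $\mathcal L(w+p)\le\mathcal L(w)+\langle\nabla\mathcal L(w),p\rangle+\frac{L_1}{2}\|p\|^2$ at $w=w_t$, with $p=-\alpha\sum_k\eta_{t,k}d_{t,k}$. We have $\|p\|_{\rm rms}\le\alpha\Delta_t$. The terms $\langle\nabla\mathcal L(w_t),z_{t,k}\rangle$ have mean zero, and Cauchy–Schwarz bounds those containing $r_{t,k}$. Hence

$$\mathbb E\mathcal L(w_{t+1})-\mathbb E\mathcal L(w_t)\le-\alpha h_tG_t\,(G_t-b-L_1\Delta_t)+\tfrac12L_1\alpha^2\Delta_t^2. \tag{10}$$

Suppose that $G_t\ge c>b$ for all large $t$. Once $L_1h_t\le1/2$, inequality (9) gives $\Delta_t\le2h_t(G_t+\nu+b)=\mathcal O(h_tG_t)$. For large $t$, the right side of (10) is therefore at most

$$-\alpha h_tG_t^2\left(1-\frac bc-\mathcal O(h_t)\right)\le-\tfrac12\alpha c(c-b)\,h_t.$$

Summing over $t$ gives $\mathbb E\mathcal L(w_t)\to-\infty$, which contradicts the lower bound on $\mathcal L$. □

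### A.3 Proof of the Main Convergence Theorem

*Proof of Theorem 4.1.* Set $b=\lambda L_1$ in part (i) and $b=\lambda L_1+\frac12L_2\rho^2$ in part (ii). Fix $t,k$, and write $y=w_{t,k}$ and $\hat v=\hat v_{t,k}$. Let $f=\nabla\mathcal L$ under Assumption A.2(a), and $f=g(\cdot\,;\xi_t)$ under A.2(b). Let $\bar d$ be the direction (2) or (3) formed from the values of $f$.

Since $f$ is $L_1$-Lipschitz and $\|\hat v\|\le1$,

$$\frac{\lambda}{2\rho}\,\|f(y+\rho\hat v)-f(y-\rho\hat v)\|\le\lambda L_1.$$

In part (ii), the linear Taylor terms of the two probes cancel, and each remainder has norm at most $\frac12L_2\rho^2$. Thus

$$\left\|\tfrac12\big(f(y+\rho\hat v)+f(y-\rho\hat v)\big)-f(y)\right\|\le\tfrac12L_2\rho^2.$$

In both parts $\|\bar d-f(y)\|\le b$. Therefore $r_{t,k}:=\bar d-f(w_t)$ satisfies $\|r_{t,k}\|\le b+L_1\|y-w_t\|$.

Put $z_{t,k}:=d_{t,k}-\nabla\mathcal L(w_t)-r_{t,k}$. In case (a), this is $d_{t,k}-\bar d$, a fixed linear combination of the errors $\delta$ whose coefficients have absolute sum at most $1+\lambda/\rho$. In case (b), it is $g(w_t;\xi_t)-\nabla\mathcal L(w_t)$. In either case (8) holds with $\nu=(1+\lambda/\rho)\sigma$.

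Finally, $\hat y_{tK}=w_t$, and (1) gives $\|\nabla F-\nabla\mathcal L\|\le\lambda L_1$. By Lemma A.4,

$$\liminf_s\|\nabla F(\hat y_s)\|_{\rm rms}\le\liminf_t\|\nabla\mathcal L(w_t)\|_{\rm rms}+\lambda L_1\le b+\lambda L_1.$$

Squaring proves (6) and (7). □

## B DETAILED VERIFICATION OF THE COUNTEREXAMPLES

*Proof of Proposition 5.1.* We have

$$\mathcal L'(w)=w+\frac\rho\pi\cos\frac{\pi w}{2\rho},\qquad\mathcal L''(w)=1-\frac12\sin\frac{\pi w}{2\rho}\in\left[\tfrac12,\tfrac32\right],$$

which gives the stated constants. Let $I=[-3\lambda/2,\,3\lambda/2]$. Since $\mathcal L'(0)=\rho/\pi$ and $\mathcal L'(\pm\rho)=\pm\rho$, every $w\in I$ satisfies

$$\mathcal L'(w)\ge\frac\rho\pi-\frac{9\lambda}4>0,\qquad\mathcal L'(w-\rho)<0<\mathcal L'(w+\rho).$$

While the iterates lie in $I$, rule (5) is therefore well defined and gives $\hat v_{t,k}=1$.

The cosines cancel in the average of the two probes, so $d=w+e$ with $|e|\le\lambda L_1=3\lambda/2$. The next fast iterate is $(1-\eta)w+\eta(-e)$, which lies in $I$. The slow and interpolated weights are convex combinations of points of $I$, so by induction all weights remain there. On $I$ we have $F'=\mathcal L'+\lambda\mathcal L''\ge\mathcal L'$, which proves the claim. □

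*Proof of Proposition 5.2.* Choose a smooth function $\varphi$ with

$$|\varphi|\le3,\qquad\varphi(1)=2,\qquad\varphi(1\pm\rho)=\mp2-\rho/2.$$

Let $g(w;\xi)=w+\xi\varphi(w)$, where $\xi$ is a uniform random sign. At each fixed point this is unbiased, with variance at most $9$.

A round starting at $1$ has $v_{t,0}=1+2\xi$, so $\hat v_{t,0}=\xi$. At $y=1$ with $\hat v=\xi$, the probes are

$$g^+=-1+\rho\xi/2\ne0,\qquad g^-=-3g^+.$$

Hence $d=\frac34g^++\frac14g^-=0$. The normalized probes cancel in (5), so the next direction is again $\xi$. The weights never leave $1$, where $F'(1)=1+\lambda$. □

## C FURTHER REMARKS

**Equivalence of the lower bounds.** For an $L_1$-smooth loss, $\inf F=\inf\mathcal L$. Clearly $F\ge\mathcal L$. Conversely, let $m>\inf\mathcal L$ and $\psi(w)=\sqrt{1+\|w\|^2}$. The function $(m-\mathcal L)e^{-\psi/\lambda}$ is positive somewhere, and it vanishes at infinity because $\mathcal L$ grows at most quadratically. It therefore attains a positive maximum. At a maximizer, $\lambda\|\nabla\mathcal L\|=(m-\mathcal L)\|\nabla\psi\|<m-\mathcal L$, so $F<m$ there.

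**Biased probes.** In part (i) under Assumption A.2(a), only the error of the base gradient needs to be centered. If the two probe errors merely satisfy $\|\delta\|_{\rm rms}\le\sigma$, move them from $z_{t,k}$ to $r_{t,k}$. This increases $b$ by $\lambda\sigma/\rho$ and gives the bound $(2L_1+\sigma/\rho)^2\lambda^2$.

**Weighted averages.** Fix $\theta\in(0,1)$. Inequalities (9) and (10), together with $2G_t(G_t-b)\ge G_t^2-b^2$, give for all large $t$

$$(1-\theta)h_tG_t^2\le\frac2\alpha\big(\mathbb E\mathcal L(w_t)-\mathbb E\mathcal L(w_{t+1})\big)+(b^2+\theta)h_t.$$

Summing and then letting $\theta\to0$ yields $\limsup_T\big(\sum_{t<T}h_tG_t^2\big)/\sum_{t<T}h_t\le b^2$. For $s$ in round $t$,

$$\|\nabla F(\hat y_s)\|_{\rm rms}\le G_t+L_1\Delta_t+\lambda L_1\le(1+o(1))G_t+\lambda L_1+o(1).$$

The triangle inequality for weighted root mean squares now gives

$$\limsup_{T\to\infty}\frac{\sum_{s<TK}\eta_s\,\mathbb E\|\nabla F(\hat y_s)\|^2}{\sum_{s<TK}\eta_s}\le(b+\lambda L_1)^2.$$

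For the anchored direction, this strengthens Equation 46 of the source.
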